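\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\bs}{\beta^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Best Spectral Filter for Every Covariance:\\
Its Risk, Its Shape, and the Sharp Price of Learning It}
\author{Claude}
\date{Autonomous unpublished manuscript}
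\maketitle

\begin{abstract}
Ridge regression, gradient descent, principal component regression and their
negative-shifted variants all reweight the sample principal components. We
study the best reweighting, chosen by an oracle that knows the covariance, the
signal, the noise level and the realized design. The data are Gaussian, and
nothing is assumed about the spectrum, the dimension or the signal-to-noise
ratio. We show that the oracle's out-of-sample risk, capped at the noise
variance $\sigma^2$, equals the in-sample Wiener risk up to absolute constants,
and we exhibit a filter of this order. We then construct a polynomial-time
estimator that uses an arbitrarily small fraction of extra observations and
has risk at most $(2+\eta)\rho\log(1+\sigma^2/\rho)+O_\eta(\rho)$, where $\rho$
is the oracle risk plus $\sigma^2/n$. Neither the logarithm nor the constant
$2$ can be improved. The same estimator competes with every linear
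rotation-equivariant algorithm, including stochastic gradient descent. The
main tool is a property of principal component analysis: for every covariance,
and simultaneously for all sets of $o(n)$ sample components, the in-sample and
out-of-sample approximation errors agree up to a factor $1+o(1)$.
\end{abstract}

\section{Introduction}

A spectral estimator multiplies the least-squares coefficient of each sample
principal component by a weight $f_i$. In fixed design the choice of weights is
well understood. The best weights form the Wiener filter, and thresholding
matches its risk up to a factor $2\log n$ that cannot be avoided \citep{DJ94}.

Out-of-sample prediction is harder, because the sample eigenvectors do not
diagonalize the population covariance. Good weights can exceed one and need not
be monotone in the eigenvalue. \citet{Zhao26a} describes the target by a
\emph{design-conditional oracle}, the filter that minimizes population risk
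given the design. On gapped head--tail spectra, that paper shows that a
negative-shifted gradient path beats ridge regression of either sign by a
polynomial factor. It names spectra without a gap as the main open direction.

We study the oracle itself, for every spectrum. How small is its risk
$\Risk^\star$? What does a near-optimal filter look like? How close to it can
one get from data?

Let $W$ be the in-sample risk of the Wiener filter. With high probability,
\[
\min\{\Risk^\star,\sigma^2\}\asymp W
\]
with absolute constants. A filter of this order is the product of the Wiener
weight, a negative-ridge factor and a cutoff. Algorithm~1, which knows none of
the population quantities, satisfies
\[
\|\widehat\beta-\bs\|_\Sigma^2
\le(2+\eta)\,\rho\log\Bigl(1+\frac{\sigma^2}{\rho}\Bigr)+O_\eta(\rho),
\qquad \rho=\Risk^\star+\frac{\sigma^2}{n},
\]
and no estimator improves the leading term. So an unknown, arbitrary covariance
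adds nothing to the classical price of adaptation.

These results rest on the fact that \emph{sample principal components do not
overfit}. Suppose the signal is well approximated on the training sample by a
set of $o(n)$ components. Then the same components approximate it equally well
on new data. The coefficients may have to change a great deal, but there are few
of them, and a small validation sample can refit them.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Screened and refitted principal components}

\smallskip
\textbf{Input:} $n$ training observations $(X,y)$ and three independent
validation blocks $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each of size
$m=\lceil\eta n\rceil$.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt,topsep=3pt]
\item Let $(u_i,v_i)_{i\le r}$ be the singular vectors of $X$. For $k=0$ and for
each power of two $k\le m/2$, let $\widehat A_k$ index the $\min(k,r)$ largest
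values of $|u_i^\top y|$. Let $\widehat\beta^{(k)}$ be the least-squares fit to
$\mathcal D_1$ over $\spn\{v_i:i\in\widehat A_k\}$.
\item Pool the training sample and $\mathcal D_1$ into $(\bar X,\bar y)$, with
$N=n+m$ rows. Let $(\bar\mu_i,\bar u_i)_{i\le N}$ be the eigenpairs of
$\bar X\bar X^\top/N$ in decreasing order. For $j=0$ and for each $j$ with
$\bar\mu_j>\bar\mu_N$, form
\[
\frac1N\bar X^\top\sum_{i\le j}
\frac{\bar u_i\bar u_i^\top\bar y}{\bar\mu_i-\bar\mu_N}.
\]
Keep the one with the smallest squared error on $\mathcal D_2$.
\item Among the outputs of Steps 1 and 2, return the vector $\widehat\beta$ with
the smallest squared error on $\mathcal D_3$.
\end{enumerate}
\end{minipage}}
\end{figure}

\medskip\noindent\textbf{Positioning.}
The first related line of work compares algorithms instance by instance,
building on the ridge bounds of \citet{TB23}. \citet{Wu26} show that gradient
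descent dominates ridge regression and is incomparable with stochastic gradient
descent (SGD). \citet{Kim26} show that, for Gaussian designs with bounded
signal-to-noise ratio, optimally tuned principal component regression (PCR) is
within a constant factor of every monotone filter with values in $[0,1]$. That
class leaves out negative shifts, momentum and SGD. Our benchmark covers all of
them at every noise level. For this larger class, our lower bound shows that no
estimator achieves a constant factor.

A second line seeks the optimal filter. In proportional asymptotics,
\citet{Lecoiu26} and \citet{Lu26} approach the limiting risk of the best
continuous or analytic filter; the latter allow non-Gaussian designs.
\citet{Dang26} find the best rate over deterministic filters in a
measurement-error model, under spectral regularity and a two-sided source
condition. \citet{Cheng26} gives dimension-free risk approximations for filters
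such as iterated ridge and gradient flow. Our bounds are multiplicative, hold at
finite $n$, and impose no regularity on the filter, spectrum or signal.

Third, several ingredients come from earlier work. Thresholding in the sample
eigenbasis is analyzed by \citet{SF22} under eigenvalue decay. Step~2 is a form
of the de-floored PCR of \citet{Zhao26b}, with the smallest eigenvalue as the
floor. The factor $2\log(n/k)$ is that of sparse normal means
\citep{DJ94,ABDJ06}, and Lemma~\ref{lem:screen} and our lower bound adapt
arguments from that theory. Proposition~\ref{prop:dropout} is an instance of the
relation between dropout and ridge penalties \citep{Wager13}, used as in
Maurey's empirical method. The union bound behind Theorem~\ref{thm:pca}
resembles sample compression \citep{LW86}. We are not aware of an earlier form
of that theorem.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}[itemsep=2pt,topsep=3pt]
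\item \textbf{Generalization of sample components.} In-sample and out-of-sample
approximation errors agree for all small sets of components, with no eigengap or
effective-rank condition (Theorem~\ref{thm:pca}).
\item \textbf{Risk and shape of the oracle.} We determine
$\min\{\Risk^\star,\sigma^2\}$ up to absolute constants and give a matching
filter (Theorem~\ref{thm:oracle}).
\item \textbf{One estimator for all filters.} Algorithm~1 competes with the
oracle, and hence with all linear rotation-equivariant algorithms
(Theorem~\ref{thm:main} and Corollary~\ref{cor:sgd}).
\item \textbf{Sharpness.} The price of adaptation is optimal, including its
leading constant (Theorem~\ref{thm:lower}).
\end{enumerate}

\noindent\textbf{Roadmap.}
Section~\ref{sec:model} defines the oracle, Section~\ref{sec:main} states the
theorems, and Section~\ref{sec:discussion} discusses their limits. All proofs
are in the appendices.

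\section{Row-space filters, risk, and random subsets}\label{sec:model}

The rows of $X\in\R^{n\times p}$ are independent $N(0,\Sigma)$, and
$y=X\bs+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2I_n)$.
Validation data follow the same model. The parameters $p$, $\Sigma\succ0$,
$\bs$ and $\sigma>0$ are arbitrary. A singular $\Sigma$ is handled by
restricting to its range. Write $\|b\|_\Sigma^2=b^\top\Sigma b$ and
$\widehat\Sigma=X^\top X/n$. The letters $c,C$ denote positive absolute
constants, and a subscript shows any dependence.

Put $r=\min(n,p)$ and $X=\sum_{i\le r}\sqrt{n\mu_i}\,u_iv_i^\top$, where
$\mu_1>\dots>\mu_r>0$ almost surely. Given $X$,
\[
z_i:=\frac{u_i^\top y}{\sqrt n}=s_i+\frac{\sigma}{\sqrt n}\,\xi_i,
\qquad s_i:=\sqrt{\mu_i}\,v_i^\top\bs,
\]
with independent standard normal $\xi_i$. A filter $f\in\R^r$ gives the
estimator $\widehat\beta_f=\sum_if_iz_iv_i/\sqrt{\mu_i}$. Its conditional
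population risk is
\begin{equation}\label{eq:risk}
\Risk(f\mid X):=\E\bigl[\|\widehat\beta_f-\bs\|_\Sigma^2\mid X\bigr]
=\Bigl\|\sum_if_iv_iv_i^\top\bs-\bs\Bigr\|_\Sigma^2
+\frac{\sigma^2}{n}\sum_if_i^2\frac{\|v_i\|_\Sigma^2}{\mu_i}.
\end{equation}
The oracle risk of \citet{Zhao26a} is
\[
\Risk^\star=\Risk^\star(X):=\min_{f\in\R^r}\Risk(f\mid X).
\]
The minimizer may depend on $X,\Sigma,\bs$ and $\sigma$ in any way.

If $\Sigma$ is replaced by $\widehat\Sigma$ in \eqref{eq:risk}, the coordinates
decouple. The minimizer is then the Wiener filter $\pi$, with risk $W$:
\[
\pi_i:=\frac{s_i^2}{s_i^2+\sigma^2/n},\qquad
D:=\sum_i\pi_i,\qquad
W:=\sum_i(1-\pi_i)s_i^2=\frac{\sigma^2D}{n}\le\sigma^2 .
\]
Reading the $\pi_i$ as inclusion probabilities turns the out-of-sample risk of
any filter into an average of approximation errors.

\begin{proposition}[Filters as random subsets]\label{prop:dropout}
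Let $\bs\neq0$. Given $X$, let $A\subseteq[r]$ contain each $i$ independently
with probability $\pi_i$. Almost surely, every $f\in\R^r$ satisfies
\[
\Risk(f\mid X)
=\E_A\Bigl\|\sum_{i\in A}\frac{f_i}{\pi_i}v_iv_i^\top\bs-\bs\Bigr\|_\Sigma^2 .
\]
\end{proposition}

The oracle also bounds algorithms that are not filters. Call an algorithm
\emph{linear rotation-equivariant} if its output, averaged over its internal
randomness, is $L(X)y$ with $L(XR)=R^\top L(X)$ for every orthogonal $R$. SGD
from zero is an example, for any fixed step sizes, momentum, averaging, batch
sizes, shift and number of passes. These hyperparameters may be tuned to the
instance.

\begin{proposition}[The oracle bounds linear equivariant algorithms]
\label{prop:rb}
The output $\widetilde\beta$ of any linear rotation-equivariant algorithm on $n$
observations satisfies $\E\|\widetilde\beta-\bs\|_\Sigma^2\ge\E\Risk^\star$.
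\end{proposition}

\section{Arbitrary Gaussian covariance: the oracle and its price}
\label{sec:main}

\subsection{Sample principal components do not overfit}

For $A\subseteq[r]$, let $V_A=\spn\{v_i:i\in A\}$ and define
\[
\In(A):=\min_{b\in V_A}\|b-\bs\|_{\widehat\Sigma}^2=\sum_{i\notin A}s_i^2,
\qquad
\Out(A):=\min_{b\in V_A}\|b-\bs\|_\Sigma^2 .
\]

\begin{theorem}[Generalization of sample components]\label{thm:pca}
There is an absolute constant $C_1\ge1$ with the following property. For
$t\ge1$ and $0\le k\le n$, put
\[
\delta(k,t):=C_1\sqrt{\frac{k\log(en/k)+t}{n}},
\]
extended by continuity to $k=0$. With probability at least $1-2e^{-t}$,
\[
\bigl|\sqrt{\In(A)}-\sqrt{\Out(A)}\bigr|\le\delta(|A|,t)\sqrt{\Out(A)}
\qquad\text{for every }A\subseteq[r].
\]
\end{theorem}

The theorem does not come from closeness of the two norms on $V_A$. If
$\Sigma=I_p$ and $p\gg n$, then $\|v_i\|_{\widehat\Sigma}^2\approx p/n$ while
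$\|v_i\|_\Sigma^2=1$. Its rate is optimal up to the logarithm. Indeed, for
$\Sigma=I_p$, $p\le n$ and $A=\{2,\dots,p\}$, the ratio $\In(A)/\Out(A)$ is
$\mu_1\approx(1+\sqrt{p/n})^2$.

The proof rotates the sample so that $k$ observations determine $V_A$. The other
$n-k$ would be a fresh test sample, except for the repulsion between singular
values. As a function of the test error, this repulsion is a polynomial of
degree at most $2k$. Such a factor moves a chi distribution by only
$O(\sqrt k)$.

\subsection{The risk and shape of the oracle}

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and let
$\theta_j$ be the coordinates of $\Sigma^{1/2}\bs$ in its eigenbasis. For
$\kappa>0$ and $w\ge0$, define
\[
w_\kappa:=\inf\Bigl\{w>0:\sum_j\min\Bigl(1,\frac{\lambda_j^2}{w^2}\Bigr)
\le\kappa\Bigr\},
\qquad
B(w):=\sum_j\theta_j^2\min\Bigl(1,\frac{w^2}{\lambda_j^2}\Bigr).
\]
Let $\nu$ be the smallest eigenvalue of $XX^\top/n$, so that $\nu=0$ if $p<n$.
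Put
\begin{equation}\label{eq:filter}
f_i^{(\kappa)}:=\pi_i\,\frac{\mu_i}{\mu_i-\nu}
\quad\text{if }\mu_i-\nu>w_\kappa,
\qquad f_i^{(\kappa)}:=0\quad\text{otherwise}.
\end{equation}

\begin{theorem}[Oracle risk for every covariance]\label{thm:oracle}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=3pt]
\item On the event of Theorem~\ref{thm:pca},
$\Risk^\star\ge W/\{1+\delta(D,t)\}^2$.
\item With probability at least $1-Ce^{-cn}$,
\[
cW\le\min\{\Risk^\star,\sigma^2\}
\le\min\{\Risk(f^{(n/2)}\mid X),\sigma^2\}\le CW .
\]
\item If $\kappa\le n/2$ and $1\le t\le n/100$, then with probability at least
$1-6e^{-t}$,
\[
W\le\frac{\sigma^2\kappa}{n}+CB(w_\kappa),
\qquad
\sqrt{\Risk(f^{(\kappa)}\mid X)}
\le\Bigl(1+C\sqrt{\frac{\kappa+t}{n}}\Bigr)\sqrt W+C\sqrt{B(w_\kappa)} .
\]
\end{enumerate}
\end{theorem}

By (b), some spectral filter has out-of-sample risk $o(\sigma^2)$ exactly when
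some spectral filter has in-sample risk $o(\sigma^2)$. The factor
$\mu_i/(\mu_i-\nu)$ in \eqref{eq:filter} is the negative-ridge endpoint placed
exactly at its stability limit, and the cutoff removes its pole.

Parts (a) and (c) can determine the leading constant. Take a spectrum with no
gap, $\lambda_j\asymp j^{-\alpha}$, and $\theta_j^2\lesssim j^{-1-2s}$, where
$\alpha,s>1/2$ and $\sigma\asymp\|\bs\|_\Sigma\asymp1$. Then
$w_\kappa\lesssim\kappa^{-\alpha}$ and
$B(w_\kappa)\lesssim\kappa^{-2\min(\alpha,s)}\log\kappa$, which is $o(1/n)$ for
$\kappa=n/\log n$. Also
$W\ge\frac12\min\{\In(\emptyset),\sigma^2/n\}\gtrsim1/n$ with probability
tending to one. Hence $\Risk^\star/W\to1$ in probability, and $f^{(\kappa)}$ is
asymptotically optimal among all filters.

\subsection{From the oracle to a computable estimator}

Put $\psi(x):=x\log(1+\sigma^2/x)$. This function is increasing and concave,
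with $\psi(0)=0$.

\begin{theorem}[Oracle inequality over all filters]\label{thm:main}
Let $0<\eta\le1$ and $\rho:=\Risk^\star(X)+\sigma^2/n$. For all
$n,p,\Sigma,\bs,\sigma$ and all $1\le t\le c_\eta n$, the output of Algorithm~1
satisfies, with probability at least $1-Ce^{-t}$,
\[
\|\widehat\beta-\bs\|_\Sigma^2
\le(2+\eta)\,\psi(\rho)+C_\eta\Bigl(\rho+\frac{\sigma^2t}{n}\Bigr).
\]
\end{theorem}

The ratio $\psi(\rho)/\rho$ is at most $\log(n+1)$, and it is bounded when
$\rho\gtrsim\sigma^2$. The validation sample is an arbitrarily small fraction of
$n$, however small the oracle risk is.

\begin{corollary}[Comparison with all linear equivariant algorithms]
\label{cor:sgd}
Let $\widetilde\beta$ be as in Proposition~\ref{prop:rb}, and put
$\bar\rho:=\E\|\widetilde\beta-\bs\|_\Sigma^2+\sigma^2/n$. For $n\ge C_\eta$,
\[
\E\|\widehat\beta-\bs\|_\Sigma^2
\le(2+\eta)\,\psi(\bar\rho)+C_\eta\bar\rho
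+C_\eta e^{-c_\eta n}\|\bs\|_\Sigma^2 .
\]
\end{corollary}

\subsection{The price is sharp}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $0<\eta<1$ and $\sigma>0$. Let $k=k_n\to\infty$ with $k/n\to0$, and let
$N=N_n\ge n$. There are covariances $\Sigma_n$ and finite sets $\mathcal B_n$ of
signals such that
\[
\min_{\bs\in\mathcal B_n}
\PP\Bigl\{\Risk^\star(X)\le(1+\eta)\frac{\sigma^2k}{n}\Bigr\}\to1,
\]
while every estimator $\widetilde\beta$ based on $N$ observations, even one that
knows $\Sigma_n$ and $\sigma$, satisfies
\[
\max_{\bs\in\mathcal B_n}
\PP\Bigl\{\|\widetilde\beta-\bs\|_\Sigma^2
\ge(2-\eta)\frac{\sigma^2k}{N}\log\frac nk\Bigr\}\to1 .
\]
For each $\bs\in\mathcal B_n$, the first bound is achieved by a deterministic
$\{0,1\}$-valued function of the eigenvalue.
\end{theorem}

Taking $N=n+3m$ and letting $\eta\to0$ matches Theorem~\ref{thm:main} throughout
the range $\sigma^2/n\ll\rho\ll\sigma^2$.

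It also follows that no list of $n^{O(1)}$ estimators contains, on every
instance, a member with loss $O(\rho)$. Otherwise hold-out selection from the
list (Lemma~\ref{lem:val}) would contradict Theorem~\ref{thm:lower} at
$k=\lceil\sqrt n\rceil$. In this sense the dominance of PCR over monotone
filters has no counterpart for general filters.

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Smaller comparator classes.}
The logarithm is a worst-case price. Any $n^{O(1)}$ further estimators built
from the training sample can be added to the list in Step~2. By
Lemma~\ref{lem:val}, for large $n$ the output is then also within a factor
$1+\eta$ of the best of them, up to an additive $C_\eta\sigma^2(\log n)/n$. This
applies to the PCR path and to grids of negative-shifted gradient iterates.

\medskip\noindent\textbf{What remains open.}
Algorithm~1 uses $n+3\lceil\eta n\rceil$ observations, while the oracle uses
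$n$. We do not prove a version without this slack. We also do not know whether
$\Risk^\star/W\to1$ whenever $W=o(\sigma^2)$. Theorem~\ref{thm:oracle} gives the
lower bound with constant one, but in general it gives the upper bound only with
an absolute constant.

\medskip\noindent\textbf{Non-Gaussian designs.}
The proof of Theorem~\ref{thm:pca} uses the exact Gaussian density. Extending it
to other designs, and to kernels, needs a different argument.

\appendix

\section{Standard facts and proofs for Section~\ref{sec:model}}

We work in the eigenbasis of $\Sigma$. Thus $\Sigma=\Lambda=\diag(\lambda_j)$,
$X=Z\Lambda^{1/2}$ with $Z$ standard Gaussian, and $\theta=\Lambda^{1/2}\bs$.
Unmarked norms are Euclidean or operator norms. If $\bs=0$, then $\In$, $\Out$,
$W$, $B$ and $\Risk^\star$ all vanish. We therefore assume $\bs\ne0$ in
Appendices~\ref{app:pca} and~\ref{app:oracle}. We use five known facts.

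\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item For a standard Gaussian $a\times b$ matrix with $a\ge b$, the events
$s_{\min}<\sqrt a-\sqrt b-\sqrt{2t}$ and $s_{\max}>\sqrt a+\sqrt b+\sqrt{2t}$
each have probability at most $e^{-t}$ \citep{DS01}.

\item Let $a_j\ge0$ and let $g_j$ be independent standard normal variables. The
sum $\sum_ja_j(g_j^2-1)$ is above $2\|a\|_2\sqrt t+2\|a\|_\infty t$ with
probability at most $e^{-t}$, and below $-2\|a\|_2\sqrt t$ with probability at
most $e^{-t}$ \citep[Lemma~1]{LM00}.

\item Let $a_j\ge0$ and let $g_j\sim N(0,I_N)$ be independent. With probability
at least $1-2e^{-N}$,
\[
\Bigl\|\frac1N\sum_ja_j(g_jg_j^\top-I)\Bigr\|
\le C\Bigl(\frac{\|a\|_2}{\sqrt N}+\|a\|_\infty\Bigr).
\]
This follows from (F2) and a net argument; see \citet{Zhao26a}.

\item Let $q=\min(a,b)$. For $d\in(0,\infty)^q$, let $\Delta(d)$ be the
$a\times b$ matrix with diagonal $d$. Lebesgue measure on $\R^{a\times b}$ is a
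constant multiple of the image under $(O,R,d)\mapsto O\Delta(d)R^\top$ of
\[
\prod_id_i^{|a-b|}\prod_{i<j}|d_i^2-d_j^2|\;
\mathrm dd\,\mathrm dO\,\mathrm dR,
\]
where $\mathrm dO$ and $\mathrm dR$ are Haar measures on the orthogonal groups.
This is \citet[Proposition~4.1.3]{AGZ10} combined with the orthogonal invariance
of Lebesgue measure.

\item Let $S_1\subset\R^n$ and $S_2\subset\R^p$ be compact, let $\phi$ be
continuous, and let $g\in\R^p$ and $h\in\R^n$ be independent standard Gaussian
vectors. For every $u\in\R$,
\begin{multline*}
\PP\Bigl\{\min_{\alpha\in S_1}\max_{x\in S_2}
\bigl[\alpha^\top Zx+\phi(\alpha,x)\bigr]<u\Bigr\}\\
\le2\,\PP\Bigl\{\min_{\alpha\in S_1}\max_{x\in S_2}
\bigl[\|\alpha\|g^\top x+\|x\|h^\top\alpha+\phi(\alpha,x)\bigr]\le u\Bigr\}.
\end{multline*}
This is the inequality of \citet{Gordon88} in the form given by \citet{TOH15}.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:dropout}]
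By (F4), each $v_i$ has a density on the sphere, so all $s_i$ are nonzero almost
surely. The random sum has mean $\sum_if_iv_iv_i^\top\bs$ and independent terms.
In the $\Sigma$-norm, its $i$th term has variance
\[
f_i^2s_i^2\,\frac{1-\pi_i}{\pi_i}\,\frac{\|v_i\|_\Sigma^2}{\mu_i}
=\frac{\sigma^2}{n}f_i^2\frac{\|v_i\|_\Sigma^2}{\mu_i}.
\]
Adding squared bias and variance gives \eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rb}]
This is a Rao--Blackwell argument. Assume that the risk is finite, and let $O$
be an independent Haar orthogonal $n\times n$ matrix. The pair $(OX,Oy)$ has the
law of $(X,y)$. By Jensen's inequality, the estimator $\bar L(X)y$ with
$\bar L(X):=\E_O[L(OX)O]$ has risk no larger than that of $\widetilde\beta$.

By construction, $\bar L(O'XR)=R^\top\bar L(X)O'^\top$ for all orthogonal $O'$
and $R$. The reflections $O'=I-2u_iu_i^\top$ and $R=I-2v_iv_i^\top$ leave $X$
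fixed, so $\bar L(X)u_i$ is a multiple of $v_i$. If $u$ is a unit vector with
$X^\top u=0$, the choice $O'=I-2uu^\top$, $R=I$ gives $\bar L(X)u=0$. Hence
$\bar L(X)y=\widehat\beta_f$ for some $f=f(X)$.
\end{proof}

\section{Proof of the generalization theorem}\label{app:pca}

\begin{lemma}[Polynomial tilts of a chi distribution]\label{lem:tilt}
Let $\ell\ge1$ and $d\ge2$ be integers, and let $Q\ne0$ be a real polynomial of
degree at most $d$. Let $\zeta>0$ have density proportional to
$|Q(x)|x^{\ell-1}e^{-x^2/2}$. Then, for all $u\ge0$,
\[
\PP\bigl\{|\zeta-\sqrt{\ell-1}|>u\bigr\}\le e^{8d-u^2/4}.
\]
\end{lemma}

\begin{proof}
Put $a=\sqrt{\ell-1}$, $h=d^{-1/2}$ and
$I=[a,a+(d+1)h]\subseteq[a,a+2\sqrt d]$. For $x_0\in[a,a+h]$, apply Lagrange
interpolation at the nodes $x_j=x_0+jh$, $0\le j\le d$. Since
$1/\{j!(d-j)!\}\le(2e/d)^d$,
\[
|Q(x)|\le\Bigl(\frac{2e\,(|x-a|+2\sqrt d)}{dh}\Bigr)^d\sum_j|Q(x_j)|
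\le(4e)^de^{|x-a|\sqrt d/2}\sum_j|Q(x_j)| .
\]
Averaging over $x_0$ replaces the last sum by $\sqrt d\int_I|Q|$.

Let $\varphi(x)=x^{\ell-1}e^{-x^2/2}$. We have $(\log\varphi)'(a)=0$. Also
$(\log\varphi)''\le-1$ everywhere, and $(\log\varphi)''\ge-2$ on $[a,\infty)$.
So $\varphi(x)\le\varphi(a)e^{-(x-a)^2/2}$ for all $x>0$, and
$\varphi\ge\varphi(a)e^{-4d}$ on $I$. The density of $\zeta$ is therefore at most
\[
\sqrt d\,(4e)^de^{4d}\,e^{|x-a|\sqrt d/2-(x-a)^2/2}\le e^{7d}e^{-(x-a)^2/4},
\]
where we used $|x-a|\sqrt d/2\le(x-a)^2/4+d/4$. The integral of the right side
over $|x-a|>u$ is at most $2\sqrt\pi\,e^{7d-u^2/4}\le e^{8d-u^2/4}$.
\end{proof}

\begin{lemma}[Exact law for a random set of components]\label{lem:law}
Let $1\le k<r$, and let $A$ be a uniformly random $k$-subset of $[r]$,
independent of $X$. Then $\zeta:=\sqrt{n\In(A)/\Out(A)}$ is distributed as a
mixture of the laws in Lemma~\ref{lem:tilt}, with $\ell=n-k$ and degree at most
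$2k$.
\end{lemma}

\begin{proof}
The density of $X$ is proportional to
$\exp\{-\frac12\tr(\Sigma^{-1}X^\top X)\}$. By (F4), we may realize
$X=O\Delta(d)R^\top$, where the law of $(O,R,d)$ is this weight times the
measure in (F4). Permuting the entries of $d$ together with the first $r$
columns of $O$ and $R$ changes neither this law nor $X$. So the ranks of
$d_1,\dots,d_k$ form a uniform $k$-subset independent of $X$. We take it as $A$.

\emph{Splitting off the selected components.}
Draw independent Haar matrices $O'$ and $R'$ of sizes $n-k$ and $p-k$. Put
\[
\widetilde O=O\diag(I_k,O'^\top),\qquad
\widetilde R=R\diag(I_k,R'^\top),\qquad
Y=O'\Delta(d_{k+1},\dots,d_r)R'^\top .
\]
Then $X=\widetilde O\diag(d_1,\dots,d_k,Y)\widetilde R^\top$. The map
$(O,R,O',R')\mapsto(\widetilde O,\widetilde R,O',R')$ preserves the product of
the Haar measures.

Let $R_\perp$ be the last $p-k$ columns of $\widetilde R$, and put
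$\Omega=R_\perp^\top\Sigma^{-1}R_\perp$. Apply (F4) in reverse to
$Y\in\R^{(n-k)\times(p-k)}$. This absorbs every factor of the Jacobian that
involves only $d_{k+1},\dots,d_r$. The factors that remain and involve $Y$ are
$|d_i^2-d_j^2|$ for $i\le k<j$. Hence, given
$(\widetilde O,\widetilde R,d_1,\dots,d_k)$, the matrix $Y$ has Lebesgue density
proportional to
\begin{equation}\label{eq:cond}
\exp\{-\tfrac12\tr(Y\Omega Y^\top)\}
\prod_{i\le k}\bigl|\det(d_i^2I-YY^\top)\bigr| .
\end{equation}
Any zero eigenvalues of $YY^\top$ contribute a factor that does not depend on
$Y$.

\emph{The two errors.}
Put $b=R_\perp^\top\bs$, which is nonzero almost surely. The columns of
$R_\perp$ span $V_A^\perp$, so
\[
n\In(A)=\|Yb\|^2,\qquad
\Out(A)=\min\{x^\top\Sigma x:R_\perp^\top x=b\}=b^\top\Omega^{-1}b .
\]

\emph{Reduction to one variable.}
Define
\[
g=\frac{Yb}{\sqrt{\Out(A)}},\qquad
h=\frac{\Omega^{-1}b}{\sqrt{\Out(A)}},\qquad
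Y'=Y-gh^\top .
\]
Then $g=\zeta q$ for a unit vector $q$. Under the Gaussian factor of
\eqref{eq:cond} alone, the rows of $Y$ are independent $N(0,\Omega^{-1})$. Under
that law $\zeta$, $q$ and $Y'$ are independent, and $\zeta$ has the chi
distribution with $n-k$ degrees of freedom.

Fix $(q,Y')$, so that $Y=Y'+\zeta qh^\top$. We have
\[
\det(d_i^2I-YY^\top)=d_i^{\,n-p}
\det\begin{pmatrix}d_iI&Y\\Y^\top&d_iI\end{pmatrix}.
\]
The block matrix is affine in $\zeta$ with a slope of rank two. Its determinant
is therefore a polynomial in $\zeta$ of degree at most two. So the product in
\eqref{eq:cond} equals $|Q(\zeta)|$ with $\deg Q\le2k$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
For $1\le k<r$, put $x_k=2\{k\log(en/k)+17k+t\}^{1/2}$. Call a $k$-set $A$ bad
if
\[
\bigl|\sqrt{n\In(A)/\Out(A)}-\sqrt{n-k-1}\bigr|>x_k .
\]
By Lemmas~\ref{lem:tilt} and~\ref{lem:law}, the expected number of bad $k$-sets
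is at most $\binom rke^{16k-x_k^2/4}\le e^{-k-t}$. These bounds sum to less than
$e^{-t}$. Since $0\le\sqrt n-\sqrt{n-k-1}\le\sqrt{k+1}$, the claim holds for
every set that is not bad.

For $A=\emptyset$, the ratio $n\In(A)/\Out(A)$ is $\chi_n^2$, and (F2) gives the
claim with failure probability at most $e^{-t}$. For $A=[r]$ we have $\In(A)=0$.
In that case either $r=p$ and $\Out(A)=0$, or $r=n$ and $\delta(r,t)\ge1$.
\end{proof}

\section{Proofs for the oracle risk}\label{app:oracle}

The first lemma bounds the error of a truncated negative-ridge endpoint in terms
of $B$. The next two give lower bounds of the same form.

\begin{lemma}[Truncated endpoint]\label{lem:endpoint}
Let $t\ge1$, and suppose $\omega:=1-\sqrt{\kappa/n}-\sqrt{2t/n}>0$. Put
$B=B(w_\kappa)$, $J=\{i:\mu_i-\nu>w_\kappa\}$ and $J'=\{i\in[r]:i\le\kappa\}$.
With probability at least $1-6e^{-t}$ over $X$,
\[
\In(J)+\In(J')\le CB/\omega^2,
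\]
and, for every $A\subseteq J$ and every value of $\varepsilon$,
\[
\Bigl\|\frac1nX^\top\sum_{i\in A}\frac{u_iu_i^\top y}{\mu_i-\nu}
-\bs\Bigr\|_\Sigma
\le\frac{\sqrt{\In(A)}}{\omega}+\frac{C\sqrt B}{\omega^2}
+\frac{C\|\varepsilon\|}{\omega\sqrt n}.
\]
\end{lemma}

\begin{proof}
Write $w=w_\kappa$ and $G=Z/\sqrt n$. Split the coordinates into
$H=\{j:\lambda_j>w\}$ and its complement $T$. Then
\[
|H|\le\kappa<n,\qquad\sum_{j\in T}\lambda_j^2\le nw^2,\qquad
B=w^2\|\Lambda_H^{-1}\theta_H\|^2+\|\theta_T\|^2 .
\]
Put $a=\tr(\Lambda_T)/n$. By (F1) and (F3), with the stated probability,
\[
s_{\min}(G_H)\ge\omega,\quad
\|G_T\Lambda_TG_T^\top-aI\|\le Cw,\quad
\|G_T\Lambda_T\|\le Cw,\quad
\|G_T\theta_T\|\le3\|\theta_T\| .
\]
The matrix $K_H=G_H\Lambda_HG_H^\top$ is singular, so Weyl's inequality gives
$|\nu-a|\le Cw$. Thus
\[
K':=XX^\top/n-\nu I=K_H+E,\qquad K'\succeq0,\qquad\|E\|\le Cw .
\]
Let $\alpha_0=G_H(G_H^\top G_H)^{-1}\Lambda_H^{-1}\theta_H$. Then
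$K_H\alpha_0=G_H\theta_H$ and $w\|\alpha_0\|\le\sqrt B/\omega$. Hence
\begin{equation}\label{eq:source}
G\theta=K'\alpha_0+q,\qquad q:=G_T\theta_T-E\alpha_0,\qquad
\|q\|\le C\sqrt B/\omega .
\end{equation}
Let $P_A=\sum_{i\in A}u_iu_i^\top$, so that $\In(A)=\|(I-P_A)G\theta\|^2$. We
have $\|(I-P_J)K'\|\le w$ by definition, and $\|(I-P_{J'})K'\|\le\|E\|$ by
Weyl's inequality. With \eqref{eq:source}, this proves the first claim.

For $A\subseteq J$, put $e=\varepsilon/\sqrt n$ and
$\alpha=\sum_{i\in A}u_iu_i^\top(G\theta+e)/(\mu_i-\nu)$. The error to be
bounded is $\|\Lambda G^\top\alpha-\theta\|$. By \eqref{eq:source},
\[
w\|\alpha\|\le w\|\alpha_0\|+\|q\|+\|e\|\le C\sqrt B/\omega+\|e\| .
\]
The $T$-part of the error has norm at most $Cw\|\alpha\|+\|\theta_T\|$. Since
$K'\alpha=P_A(G\theta+e)$, the $H$-part satisfies
\[
G_H(\Lambda_HG_H^\top\alpha-\theta_H)
=-(I-P_A)G\theta+P_Ae-E\alpha+G_T\theta_T .
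\]
The right side has norm at most $\sqrt{\In(A)}+C\sqrt B/\omega+C\|e\|$. Divide
by $\omega$ and add the $T$-part.
\end{proof}

\begin{lemma}[Distance to the row space]\label{lem:row}
Let $0<\eta\le1$. With probability at least $1-Ce^{-c\eta^2n}$, we have
$\Out([r])\ge c\eta^2B(w_{(1+\eta)n})$.
\end{lemma}

\begin{proof}
Write $w=w_{(1+\eta)n}$ and $B=B(w)$. We may assume $w>0$. Then
\[
\sqrt{\Out([r])}=\inf_{\alpha\in\R^n}\max_{\|e\|\le1}
\bigl[\alpha^\top Z\Lambda e-\theta^\top e\bigr].
\]
Apply (F5) with $x=\Lambda e$ and $\alpha$ in a ball, and let the radius of the
ball increase to infinity. It then suffices to find, with probability at least
$1-Ce^{-c\eta^2n}$ over $(g,h)$, a vector $e$ such that
\begin{equation}\label{eq:cert}
\|e\|\le3,\qquad g^\top\Lambda e\ge\|h\|\,\|\Lambda e\|,\qquad
-\theta^\top e\ge\eta\sqrt B/60 .
\end{equation}
Indeed, the choice $e/3$ makes the auxiliary objective at least
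$\eta\sqrt B/180$ for every $\alpha$.

Put $a_j=\min(1,\lambda_j^2/w^2)$ and $b_j=a_jw^2/\lambda_j^2\le1$. Then
$\sum_ja_j=(1+\eta)n$ and $\sum_jb_j\theta_j^2=B$. Define
\[
e=e^0-\tau e^1,\qquad
e_j^0=\frac{wa_jg_j}{\lambda_j\sqrt n},\qquad
e_j^1=\frac{b_j\theta_j}{\sqrt B},\qquad\tau=\frac\eta{30}.
\]
With $S=(\sum_ja_jg_j^2/n)^{1/2}$, direct substitution gives
\begin{gather*}
g^\top\Lambda e^0=w\sqrt n\,S^2,\qquad\|\Lambda e^0\|\le wS,\qquad
\|e^0\|\le S,\\
\theta^\top e^1=\sqrt B,\qquad\|\Lambda e^1\|\le w,\qquad\|e^1\|\le1 .
\end{gather*}
The variables $\theta^\top e^0$ and $g^\top\Lambda e^1$ are centered normal,
with variances at most $B/n$ and $w^2$. By (F1) and (F2), with the required
probability,
\[
1+\frac\eta5\le S\le2,\quad
\|h\|\le\Bigl(1+\frac\eta{10}\Bigr)\sqrt n,\quad
|g^\top\Lambda e^1|\le w\sqrt n,\quad
|\theta^\top e^0|\le\frac{\tau\sqrt B}2 .
\]
The first and third conditions in \eqref{eq:cert} follow. For the second,
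\[
\frac{g^\top\Lambda e-\|h\|\,\|\Lambda e\|}{w\sqrt n}
\ge S^2-\tau-\Bigl(1+\frac\eta{10}\Bigr)(S+\tau)
\ge\frac\eta{10}-2.1\,\tau\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}[Leakage out of small sets]\label{lem:leak}
Let $n\ge64$ and $d=\lceil n/4\rceil$, and put $\lambda_d=0$ if $p<d$. With
probability at least $1-Ce^{-cn}$, every $A$ with $|A|\le n/16$ satisfies
$\In(A)\ge cB(\lambda_d)$.
\end{lemma}

\begin{proof}
Assume $B:=B(\lambda_d)>0$, and rescale $\Lambda$ so that $\lambda_d=1$, keeping
$\theta$ fixed. Put $x_j=\theta_j\min(1,\lambda_j^{-2})/\sqrt B$. Then
$\|x\|\le1$, $\|\Lambda x\|\le1$ and $x^\top\theta=\sqrt B$.

Let $q$ be uniform on the unit sphere of the first $d$ coordinates, independent
of $Z$. With $\tau=1/50$, define
\[
M=\tau(qx^\top-\Lambda xq^\top\Lambda^{-1}),\qquad T=e^M .
\]
Then $\|M\|\le2\tau$, and $T-I$ has rank at most two. The matrix $M\Lambda$ is
antisymmetric, so $T\Lambda T^\top=\Lambda$. Replacing $Z$ by $ZT$ therefore
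leaves $XX^\top$ and the spaces $U_A=\spn\{u_i:i\in A\}$ unchanged.

Since $|q^\top\Lambda^{-1}\theta|\le\sqrt B$, we have
$\|M\theta\|\le2\tau\sqrt B$. The exponential series gives
$T\theta=\theta+M(\theta+v)$ with $\|v\|\le\|M\theta\|$. Hence
\begin{equation}\label{eq:move}
T\theta=\theta+a_1q+a_2\Lambda x,\qquad
a_1=\tau x^\top(\theta+v)\ge\tau\sqrt B/2,
\end{equation}
for some scalar $a_2$.

Let $Z_{[d]}$ denote the first $d$ columns of $Z$. For a small $\gamma>0$, let
$\mathcal E$ be the set of $Z$ such that $s_{\min}(Z_{[d]})\ge\sqrt n/4$ and
\[
\sqrt{n\In(A)}=\dist(Z\theta,U_A)\le\gamma\tau\sqrt{nB}/8
\quad\text{for some }A\text{ with }|A|\le n/16 .
\]
By (F1), it suffices to prove $\PP(Z\in\mathcal E)\le e^{-n}$.

For fixed $q$, the rows of $ZT$ are $N(0,T^\top T)$. At most four eigenvalues
$t_i$ of $T^\top T$ differ from one, and they lie in $[e^{-0.08},e^{0.08}]$.
Under $N(0,T^\top T)$, the likelihood ratio of $N(0,I)$ has second moment
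$\prod_it_i/\sqrt{2t_i-1}\le2$. By Cauchy--Schwarz and averaging over $q$,
\[
\PP(Z\in\mathcal E)^2\le2^n\,\PP(ZT\in\mathcal E).
\]

Let $N_A$ be obtained by projecting the columns of $Z_{[d]}$ onto the orthogonal
complement of $U_A+\spn\{Z\theta,Z\Lambda x\}$. It does not depend on $q$.
Suppose $ZT\in\mathcal E$, witnessed by $A$. Then $\|N_Aq\|\le\gamma\sqrt n/4$
by \eqref{eq:move}. Also $N_A-(ZT)_{[d]}$ has rank at most $|A|+4$. So $N_A$ has
at least $l=\lceil n/8\rceil$ singular values that are at least $\sqrt n/4$. The
projection of $q$ on the top $l$ right singular vectors of $N_A$ thus has norm
at most $\gamma$.

The squared projection of $q$ on a fixed $l$-dimensional subspace of $\R^d$ is
at most $bl/d$ with probability at most $(eb)^{l/2}$, for $0<b<1$
\citep[Lemma~2.2]{DG03}. Since $d\le2l$, a union bound over $A$ gives
$\PP(ZT\in\mathcal E)\le2^n(3\gamma)^{n/8}$. A small absolute constant $\gamma$
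completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
(a) Let $A$ be the random set of Proposition~\ref{prop:dropout}, and put
$g(k)=\{1+\delta(k,t)\}^{-2}$. The function $\delta(\cdot,t)$ is increasing and
concave on $[0,n]$, so $g$ is decreasing and convex. The random sum in
Proposition~\ref{prop:dropout} lies in $V_A$. Therefore
\begin{align*}
\Risk^\star\ge\E_A\Out(A)\ge\E_A[g(|A|)\In(A)]
&=\sum_i(1-\pi_i)s_i^2\,\E_Ag(|A\setminus\{i\}|)\\
&\ge W\,\E_Ag(|A|)\ge Wg(D).
\end{align*}

(c) Work on the event of Lemma~\ref{lem:endpoint}. Here $\omega\ge0.15$ and
$1/\omega\le1+C\sqrt{(\kappa+t)/n}$. The first bound follows from
$W\le\sigma^2|J'|/n+\In(J')$. For $f=f^{(\kappa)}$, the random sum in
Proposition~\ref{prop:dropout} is the estimator of Lemma~\ref{lem:endpoint} for
the set $A\cap J$, with $\varepsilon=0$. Now use
$\In(A\cap J)\le\In(A)+\In(J)$, the identity $\E_A\In(A)=W$, and Minkowski's
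inequality.

(b) We may assume that $n$ is large. The lower bound follows from (a) with
$t=n$ and from $W\le\sigma^2$. For the upper bound, fix an absolute constant
$c_0\le1/100$ with $\delta(2c_0n,c_0n)\le1/2$, and take $t=c_0n$. If
$W>c_0\sigma^2$, there is nothing to prove.

Otherwise $A=\{i:s_i^2>\sigma^2/n\}$ has $|A|\le2D\le2c_0n$ and $\In(A)\le2W$.
Lemma~\ref{lem:leak} gives $B(\lambda_d)\le CW$. Lemma~\ref{lem:row} and
Theorem~\ref{thm:pca} give
\[
B(w_{2n})\le C\Out([r])\le C\Out(A)\le4C\In(A)\le8CW .
\]
Put $\bar w=\max(\lambda_d,w_{2n})$. If $\bar w=0$, then $p<n/4$ and
$w_{n/2}=0$. Otherwise
\[
\sum_j\min\Bigl(1,\frac{\lambda_j^2}{8\bar w^2}\Bigr)
\le(d-1)+\frac18\sum_j\min\Bigl(1,\frac{\lambda_j^2}{\bar w^2}\Bigr)\le\frac n2 .
\]
In both cases $w_{n/2}\le\sqrt8\,\bar w$, so $B(w_{n/2})\le8B(\bar w)\le CW$.
Part (c) with $\kappa=n/2$ finishes the proof.
\end{proof}

\section{Proofs of the oracle inequalities}

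We repeatedly use $(a+b)^2\le(1+\gamma)a^2+2b^2/\gamma$ for $0<\gamma\le1$.

\begin{lemma}[Screening]\label{lem:screen}
Fix $X$, $t\ge1$ and $0<\gamma\le1$. Let $k$ be even, with $4(D+t)\le k\le n$.
With probability at least $1-2e^{-t}$ over the noise,
\[
\In(\widehat A_k)\le2(1+\gamma)^2\,W\log\frac nk
+C_\gamma\Bigl(W+\frac{\sigma^2t}{n}\Bigr).
\]
\end{lemma}

\begin{proof}
If $k\ge r$, the left side is zero, so assume $k<r$. Rescale so that
$\sigma^2/n=1$ and $W=D$. Put $x=\{2\log(2en/k)+2\}^{1/2}$, so that
$x^2\le2\log(n/k)+6$.

The probability that at least $k/2$ of the $|\xi_i|$ exceed $x$ is at most
$(2en/k)^{k/2}e^{-kx^2/4}=e^{-k/2}\le e^{-t}$. At most $2D\le k/2$ indices have
$|s_i|>1$. Outside the exceptional event, therefore, $|z_i|\le1+x$ for all
$i\notin\widehat A_k$.

Let $L=\{i:s_i^2>1/\gamma\}$. The definition of $\pi_i$ gives
$|L|\le(1+\gamma)D$ and $\sum_{i\notin L}s_i^2\le(1+1/\gamma)D$. By (F1),
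$\|\xi_L\|\le\sqrt{|L|}+\sqrt{2t}$ with probability at least $1-e^{-t}$. On both
events,
\[
\Bigl(\sum_{i\in L\setminus\widehat A_k}s_i^2\Bigr)^{1/2}
\le x\sqrt{|L|}+\bigl(2\sqrt{|L|}+\sqrt{2t}\bigr).
\]
Square this and add the indices outside $L$.
\end{proof}

\begin{lemma}[Validation]\label{lem:val}
Let $t\ge1$ and $0<\gamma\le1$. Let $\mathcal C\subseteq\R^p$ be either a finite
set, with $x=t+\log|\mathcal C|$, or a subspace, with $x=t+\dim\mathcal C$.
Suppose $8\sqrt{x/m}\le\gamma$. With probability at least $1-3e^{-t}$, the
least-squares fit $\widehat b$ over $\mathcal C$ to $m$ fresh observations
satisfies
\[
\|\widehat b-\bs\|_\Sigma^2
\le(1+\gamma)^3\min_{b\in\mathcal C}\|b-\bs\|_\Sigma^2
+\frac{128\,\sigma^2x}{\gamma m}.
\]
\end{lemma}

\begin{proof}
Let $b_0$ attain the minimum, and put $e_0=\|b_0-\bs\|_\Sigma$. It suffices to
show
\begin{equation}\label{eq:val}
\|\widehat b-\bs\|_\Sigma\le e_0+8\sqrt{x/m}\,(e_0+\sigma).
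\end{equation}

Suppose $\mathcal C$ is finite, and let $\|\cdot\|_m$ be the empirical
prediction norm on the fresh sample. By (F2) and a union bound, with probability
at least $1-2e^{-t}$,
\[
\bigl|\|b-\bs\|_m-\|b-\bs\|_\Sigma\bigr|\le2\sqrt{x/m}\,\|b-\bs\|_\Sigma
\qquad\text{for all }b\in\mathcal C .
\]
With probability at least $1-e^{-t}$, the empirical inner product of the noise
with each $b-b_0$ is at most $\sigma\sqrt{2x/m}\,\|b-b_0\|_m$. Optimality of
$\widehat b$ then gives
\[
\|\widehat b-\bs\|_m^2-\|b_0-\bs\|_m^2
\le2\sigma\sqrt{2x/m}\,\bigl(\|\widehat b-\bs\|_m+\|b_0-\bs\|_m\bigr).
\]
So $\|\widehat b-\bs\|_m\le\|b_0-\bs\|_m+2\sigma\sqrt{2x/m}$, and
\eqref{eq:val} follows.

Suppose $\mathcal C$ is a subspace of dimension $k$. The residuals of $b_0$ are
independent $N(0,e_0^2+\sigma^2)$. They are independent of the $m\times k$
standard Gaussian matrix of whitened features of $\mathcal C$. By (F1), with
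probability at least $1-2e^{-t}$, that matrix has $s_{\min}\ge\sqrt m/2$, and
the projection of the residuals on its range has norm at most
$(e_0+\sigma)(\sqrt k+\sqrt{2t})$. Hence
$\|\widehat b-b_0\|_\Sigma\le2\sqrt{3x/m}\,(e_0+\sigma)$, which gives
\eqref{eq:val}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\gamma=\gamma(\eta)>0$ with $2(1+\gamma)^{10}+\gamma\le2+\eta$. Choose
$c_0=c_0(\eta)\le\eta^2/512$ so small that
\[
\delta_0:=\delta(16c_0n,c_0n)<1,\qquad(1-\delta_0)^{-2}\le1+\gamma,\qquad
8\sqrt{17c_0/\eta}\le\gamma .
\]
The number $\delta_0$ does not depend on $n$. Take $c_\eta\le c_0$ small. The
condition $1\le t\le c_\eta n$ forces $n\ge1/c_\eta$, so we may assume that the
lists in Steps~2 and~3 have at most $e^{c_0n}$ elements. Lemma~\ref{lem:val}
then applies to both steps, conditionally on the earlier data. Each event used
below fails with probability at most $Ce^{-t}$. We work on the event of
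Theorem~\ref{thm:pca} and split according to $D=D(X)$.

\emph{Case 1: $D\le c_0n$.}
Theorem~\ref{thm:oracle}(a) gives $W\le(1+\gamma)\rho$. Let $k$ be the smallest
power of two with $k\ge4(D+t)$. Then $k\le16c_0n\le m/2$. Since
$k\ge D=nW/\sigma^2$,
\[
W\log(n/k)\le\psi(W)\le(1+\gamma)\psi(\rho).
\]
Theorem~\ref{thm:pca} holds for all sets simultaneously, so
$\Out(\widehat A_k)\le(1+\gamma)\In(\widehat A_k)$. Apply
Lemma~\ref{lem:screen}, and then Lemma~\ref{lem:val} to the subspace
$V_{\widehat A_k}$ and the block $\mathcal D_1$. This gives
\[
\|\widehat\beta^{(k)}-\bs\|_\Sigma^2
\le2(1+\gamma)^7\psi(\rho)+C_\eta(\rho+\sigma^2t/n).
\]
Step~3 selects from at most $2+\log_2m$ vectors. It multiplies this bound by
$(1+\gamma)^3$ and adds $C_\eta\sigma^2\{t+\log(2+\log_2m)\}/n$. Finally,
\[
C_\eta\frac{\sigma^2}{n}\log(2+\log_2m)
\le\gamma\frac{\sigma^2}{n}\log(1+n)+C_\eta'\frac{\sigma^2}{n}
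\le\gamma\psi(\rho)+C_\eta'\rho .
\]
The choice of $\gamma$ gives the claim.

\emph{Case 2: $D>c_0n$.}
Now $W>c_0\sigma^2$, so Theorem~\ref{thm:oracle}(a) gives
$\sigma^2\le C_\eta\Risk^\star$. Put $\kappa=(1+\eta/2)n$. Every
$\widehat\beta_f$ lies in the row space of $X$, so Lemma~\ref{lem:row} gives
\[
B(w_\kappa)\le C_\eta\Out([r])\le C_\eta\Risk^\star .
\]
Apply Lemma~\ref{lem:endpoint} to the pooled sample, whose size is
$N\ge(1+\eta)n$. We have $\sqrt{\kappa/N}\le1-\eta/8$ and
$\sqrt{2t/N}\le\eta/16$, so $\omega\ge\eta/16$. By (F1), the pooled noise has
norm at most $3\sigma\sqrt N$. The set $J$ is a prefix, so its estimator is on
the list in Step~2. Its loss is at most
$C_\eta\{B(w_\kappa)+\sigma^2\}\le C_\eta\Risk^\star$. Two applications of
Lemma~\ref{lem:val} give $\|\widehat\beta-\bs\|_\Sigma^2\le C_\eta\Risk^\star$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
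Put $\mathcal L=\|\widehat\beta-\bs\|_\Sigma^2$. Integrate the tail bound of
Theorem~\ref{thm:main} up to $t=c_\eta n$, and use Cauchy--Schwarz on the
remaining event:
\[
\E\mathcal L\le(2+\eta)\,\E\psi(\rho)+C_\eta\E\rho
+Ce^{-c_\eta n/2}(\E\mathcal L^2)^{1/2}.
\]
By Proposition~\ref{prop:rb} and the concavity and monotonicity of $\psi$, we
have $\E\rho\le\bar\rho$ and $\E\psi(\rho)\le\psi(\bar\rho)$.

Let $(X_3,y_3)$ be the third block, with noise $\varepsilon_3$, and let
$\mathcal C$ be the list in Step~3. Since $0\in\mathcal C$, we have
$\|X_3(\widehat\beta-\bs)\|\le\|y_3\|+\|\varepsilon_3\|$. For each $b\ne\bs$ in
$\mathcal C$, the ratio $\|X_3(b-\bs)\|^2/\|b-\bs\|_\Sigma^2$ is conditionally
$\chi_m^2$. Also $\E(\chi_m^2)^{-4}\le Cm^{-4}$ for $m\ge16$. Cauchy--Schwarz
gives $\E\mathcal L^2\le C|\mathcal C|^{1/2}(\|\bs\|_\Sigma^2+\sigma^2)^2$.
Since $|\mathcal C|\le2+\log_2m$, the claim follows after adjusting the
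constants.
\end{proof}

\section{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $L=\log(n/k)$, $b=\lfloor n/(kL^2)\rfloor$ and $p=kb$. Then $L\to\infty$,
$\log b\sim L$ and $p\le n/L^2$. Split $[p]$ into $k$ blocks of size $b$. Let
$\theta$ have exactly one nonzero entry in each block, equal to $\tau>0$, where
\[
\tau^2=(2-\eta/2)\,\sigma^2L/N .
\]
Take $\lambda_j=M^{-j}$, with $M=M_n\ge5$ chosen below. Let $\mathcal B_n$ be
the set of corresponding vectors $\bs=\Lambda^{-1/2}\theta$.

\emph{The oracle.}
Let $S$ be the support of $\theta$, and let $f(\mu)$ be the indicator of
$\bigcup_{j\in S}[\lambda_j/2,2\lambda_j]$. By (F1), with probability tending to
one, all singular values of $G=Z/\sqrt n$ are $1+o(1)$. The Courant--Fischer
theorem then gives $\mu_j/\lambda_j=1+o(1)$, uniformly in $j$ and $M$. So
$f(\mu_i)=\mathbf 1\{i\in S\}$. The norms $\|\cdot\|_\Sigma$ and
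$\|\cdot\|_{\widehat\Sigma}$ agree up to a factor $1+o(1)$, and therefore
\[
\Risk(f\mid X)\le(1+o(1))
\Bigl\{\frac{\sigma^2k}{n}+\sum_{i\notin S}(u_i^\top G\theta)^2\Bigr\}.
\]
Fix $n$ and $G$, and let $M\to\infty$. By the Davis--Kahan theorem, the span of
$u_1,\dots,u_j$ converges to the span of the columns $G_1,\dots,G_j$, for each
$j$. So $u_i$ converges up to sign to the $i$th Gram--Schmidt vector $q_i$. For
$i\notin S$, we have $q_i^\top G\theta=\sum_{j>i}\theta_jq_i^\top G_j$, and
$q_i$ is independent of these later columns. Hence
\[
\E\sum_{i\notin S}(q_i^\top G\theta)^2\le\frac{p\|\theta\|^2}{n}
\le\frac2L\cdot\frac{\sigma^2k}{n}.
\]
The set $\mathcal B_n$ is finite, so Markov's inequality and a large enough
$M_n$ prove the first claim.

\emph{Reduction to normal means.}
Give $\theta$ the uniform prior. The $N$ observations are equivalent to
$(Z,Z\theta+\varepsilon)$ with $Z\in\R^{N\times p}$, and the loss is
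$\|\widetilde\theta-\theta\|^2$ for
$\widetilde\theta=\Lambda^{1/2}\widetilde\beta$. Put
$\sigma_0=\sigma/(\sqrt N+2\sqrt p)$. By (F1),
$\sigma_0^2ZZ^\top\preceq\sigma^2I$ with probability tending to one. On this
event the responses can be simulated from $Y\sim N(\theta,\sigma_0^2I_p)$, by
adding independent $N(0,\sigma^2I-\sigma_0^2ZZ^\top)$ noise to $ZY$. So it
suffices to treat randomized estimators based on $Y$.

\emph{The posterior is diffuse.}
Let $h_i=\PP(\theta_i\ne0\mid Y)$. Within a block, the $h_i$ sum to one and
increase with $Y_i$. If $i_0$ is the true position in a block, it follows that
$1/h_{i_0}$ is at least the number of positions in that block with
$Y_i\ge Y_{i_0}$. This number tends to infinity in probability, because
$\tau^2/\sigma_0^2=(2-\eta/2+o(1))\log b$. Hence
$\E\|h\|^2=k\,\E h_{i_0}=o(k)$.

The blocks are independent given $Y$, so
$\E[\theta\theta^\top\mid Y]\preceq\tau^2\{hh^\top+\diag(h)\}$. Let $v$ be a
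unit vector, computed from the data, whose span contains $\widetilde\theta$.
Then
\[
\E(v^\top\theta)^2\le\tau^2\,\E\bigl(\|h\|^2+\|h\|\bigr)=o(k\tau^2).
\]
Therefore
$\|\widetilde\theta-\theta\|^2\ge\|\theta\|^2-(v^\top\theta)^2
=(1-o_{\PP}(1))\,k\tau^2$ under the prior. This proves the second claim.
\end{proof}

\end{document}
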